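# Exact order determination for high-dimensional averages of low-rank random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be the mean of a sum of $n$ i.i.d. symmetric random matrices of bounded rank, whose dimension may be comparable with $n$. Under moment conditions, we count exactly the eigenvalues of $M$ above any level that is separated from the spectrum and at which an operator describing the variation of eigenvectors has growth rate below one. The distribution is unknown, $M$ may have full rank, and the count may be proportional to the dimension. The procedure finds such levels from the data. For an isolated eigenvalue satisfying the same growth condition, a leave-one-out variation estimates the squared sine of the eigenvector's error. The constant one is minimax sharp in Gaussian models for principal components, canonical correlations and sufficient dimension reduction, for arbitrary bounded covariances and dimensions at most $n$.

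## 1 Introduction of the problem

**The problem.** Order determination asks how many eigenvalues of an unknown matrix are nonzero, or stand apart from the rest. We study it when

$$\hat M=Z_1+\cdots+Z_n,\qquad M=nE(Z),$$

where the $Z_i$ are observed independent copies of a symmetric $p\times p$ matrix $Z$ of bounded rank. Three examples, with centered variables, show the scope of this setting.

- **Principal component analysis (PCA).** Take $Z=XX^\top/n$. The order is the number of eigenvalues of $\mathrm{var}(X)$ above those of the noise.

- **Canonical correlation analysis (CCA).** The rank of $E(XW^\top)$ is the number of positive eigenvalues of $M$ when
$$Z=\frac1n\begin{pmatrix}0&XW^\top\\ WX^\top&0\end{pmatrix}.\tag{1}$$

- **Sufficient dimension reduction (SDR).** Sliced inverse regression corresponds to (1), with $W$ the slice indicators of a response $Y$. Second-moment methods correspond to $Z=f(Y)XX^\top/n$, or to (1) with $W=f(Y)\otimes X$, for a centered function $f$. Standardizing $X$ does not affect these ranks.

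Luo & Li (2016) observed that eigenvectors vary little across a gap in the spectrum and greatly where there is none. For fixed $p$, they turned this into a consistent estimator. When $p$ is comparable with $n$, even informative eigenvectors vary by a nonvanishing amount. The question becomes how much variation order determination can tolerate.

Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $M$, and let $N(t)=\#\{j:\lambda_j>t\}$. Define

$$S(A)=nE(ZAZ),\qquad \mathcal K_g(A)=S(gAg),\qquad g_t=(tI-M)^{-1}.$$

If $v$ is an eigenvector of $M$ and $g$ is the reduced resolvent at its eigenvalue, then $v^\top\mathcal K_g(I)v$ is the variance of the first-order perturbation $g(\hat M-M)v$. Powers of $\mathcal K_g$ describe how this variation feeds back on itself. Our criterion is the **variation radius**

$$\rho(t)=\inf_{j\ge1}\ \limsup_{n\to\infty}\ \|\mathcal K_{g_t}^{\,j}(I)\|^{1/j}.\tag{2}$$

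Under the moment assumptions of Section 5, one polynomial-time procedure recovers $N(t)$ exactly, with probability tending to one, at every bounded level $t$ that is separated from the spectrum and has $\rho(t)<1$. It needs no model for the dependence among coordinates and no restriction on the rank of $M$. In the three Gaussian models of Section 6, no procedure can do this when the radius exceeds one.

## 2 Previous solutions I: eigenvalues

- **Thresholds in particular models.** For PCA, Baik, Ben Arous & Péché (2005) found the threshold for an outlying eigenvalue. Onatski, Moreira & Hallin (2013) showed that, with white Gaussian noise, consistent detection is impossible below it. The closest precedent for exact counting is the separation theorem of Bai & Silverstein (1999), which concerns linear transforms of independent coordinates. Thresholds for Gaussian CCA are given by Bao et al. (2019) and Du, Hu & Lepsveridze (2026).

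- **General noise.** Landa & Kluger (2023) adapt to unknown variances of independent entries. Bandeira et al. (2024) locate the spectrum of very general Gaussian matrices. Their results transfer to independent sums with small summands, but $XX^\top/n$ is not small when $p\asymp n$.

- **Pros and cons.** Pros: the thresholds have exact constants. Cons: using them requires a model for the noise.

This drawback applies to every method that looks only at $\hat M$. Take (1) with $W=1$ and $X\in\mathbb R^n$. Let either $X\sim N(0,2I)$, or $X\sim N(\mu,I)$ with $\mu$ drawn once from $N(0,I/n)$. The order is zero in the first case. It is one in the second, with $|\mu|\to1$. Yet $\hat M$ has the same distribution in both cases.

## 3 Previous solutions II: variation of eigenvectors

- **Resampling.** Ye & Weiss (2003) measured the bootstrap variation of eigenvectors, and the ladle estimator of Luo & Li (2016) adds this variation to the scree plot. El Karoui & Purdom (2019) document failures of the bootstrap for spectral statistics in high dimensions.

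- **Removing feedback.** The non-backtracking matrix and the Bethe Hessian of a graph prevent an edge from acting on its own contribution to an eigenvector (Krzakala et al., 2013; Saade, Krzakala & Zdeborová, 2015; Stephan & Zhu, 2024). Related corrections give optimal spectral methods for index models with isotropic Gaussian predictors and a known link (Mondelli & Montanari, 2019; Krzakala, Mergny & Piccolo, 2026).

- **Pros and cons.** The ladle applies across problems, but its published consistency theorem is for fixed dimension. The feedback corrections reach sharp thresholds, but are derived model by model, for a signal of low rank. We adopt their cavity idea and apply it to the observations of a general average.

## 4 New method: the leave-one-out count

The equation $\theta u=\sum_iZ_iu$ is biased because $u$ depends on each $Z_i$. Let $u_i$ stand for the eigenvector without observation $i$. First-order perturbation theory suggests that $u-u_i=g_\theta Z_iu_i$.

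> **Let each observation act only on the eigenvector from which its own contribution has been removed. Count the eigenvalues of the resulting problem at levels where the variation dies out under iteration.**

This leads to the equations

$$\theta u=\sum_iZ_iu_i,\qquad u=u_i+g_\theta Z_iu_i.\tag{3}$$

Put $y_i=Z_iu_i$, and let $Z_i^+$ be the Moore–Penrose inverse. Then (3) describes the null space of $\mathcal L_Z(\theta I,g_\theta)$, where $\mathcal L_Z(C,\gamma)$ is the symmetric operator on $\mathbb R^p\oplus\bigoplus_i\mathrm{ran}(Z_i)$ with quadratic form

$$u^\top Cu-2u^\top\sum_iy_i+\sum_iy_i^\top(Z_i^++\gamma_i)y_i .\tag{4}$$

A single matrix in place of $\gamma=(\gamma_i)$ means that all the $\gamma_i$ equal it. Let $P_i$ be the projection onto $\mathrm{ran}(Z_i)$. The unknown $g_\theta$ enters (4) only through the small compressions $P_ig_\theta P_i$. These can be estimated even when $M$ cannot.

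Set $\eta=1/\log\log n$, $m=\lceil\eta^{-2}\rceil$ and $\ell=\lceil(\log n)^{0.9}\rceil$. The *grid* consists of the levels $\theta\in\eta\mathbb Z$ with $|\theta|\le1/(2\eta)$. Write $\nu(\cdot)$ for the number of negative eigenvalues.

- **Polynomial resolvent.** Define
$$\pi_\theta(x)=\frac{1-\{1-\eta^2(\theta-x)^2\}^\ell}{\theta-x},\qquad Q(\theta)=\pi_\theta(M)\,\mathcal K^{\,m}_{\pi_\theta(M)}(I)\,\pi_\theta(M).$$

- **Cross-fitting.** Halve the sample, and divide each half into $4\ell(m+1)$ nearly equal blocks. A block $B$ provides
$$\hat M_B=\frac n{|B|}\sum_{i\in B}Z_i,\qquad \hat S_B(A)=\frac n{|B|}\sum_{i\in B}Z_iAZ_i .$$
Estimate $\pi_\theta(M)$ by expanding it in powers of $\theta I-M$ and using a different block for each factor of a power. Estimate $Q(\theta)$ by assigning disjoint blocks to all occurrences of $\pi_\theta(M)$ and $S$. Let $\hat g_i(\theta)$ and $\hat Q_i(\theta)$ be the symmetrized estimates from the half that does not contain $i$. Unbiased estimation of matrix powers from distinct observations is a known device; see Kong & Valiant (2017).

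- **Eigenvalue count.** Let $\mathcal H(\theta)=\mathcal L_Z\{\theta I,(\hat g_i(\theta))\}$ and
$$\hat N(\theta)=\nu\{\mathcal H(\theta)\}-\sum_i\nu(Z_i).$$

- **Variation check.** *Accept* a grid level if $\max_i\|P_i\hat Q_i(\theta)P_i\|\le1/\log n$.

- **Combination.** *Declare order $k$ at $\theta$* if $\theta$ and $\theta+\eta$ are both accepted and both have count $k$.

If $\hat g_i$ were zero, $\hat N(\theta)$ would count the points of the scree plot above $\theta$. If $\hat g_i$ were $I/\theta$ and the $Z_i$ were edges of a graph, eliminating the $y_i$ would give a multiple of the Bethe Hessian.

## 5 Asymptotic theory of the leave-one-out count

The dimension and the distribution may depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We assume that there are constants $K\ge2$ and $0<\alpha\le1/2$ such that, with $\delta=n^{-\alpha}$, the following hold for all deterministic unit vectors $x,y$.

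- **Size.** $p\le n^K$, $\mathrm{rank}(Z)\le K$, $\|M\|\le K$ and $\|S(I)\|\le K$.
- **Consistency of bilinear forms.** $nE(x^\top Zy)^2\le K\delta^2$.
- **Moments.** $(E\|Z\|^q)^{1/q}\le Kq^K$ and $(E|Zx|^q)^{1/q}\le Kq^K\delta$ for all $q\ge2$.

The examples of Section 1 satisfy these assumptions with $\alpha=1/2$ if the dimensions are $O(n)$, $f$ is bounded, and every unit linear combination of $X$ or $W$ has $L^q$ norm at most $Cq^C$. Indeed, Minkowski's inequality bounds the $L^q$ norms of $|X|$ and $|W|$ by $C'q^C\sqrt n$, and the Cauchy–Schwarz inequality does the rest. The dependence within and between $X$ and $W$ is unrestricted. Quadratic forms in $X$ need not concentrate.

Call a bounded deterministic sequence $t=t_n$ **stable** if its distance from the spectrum of $M$ is bounded away from zero and $\rho(t)<1$.

**Theorem 1.** *Under the three assumptions:*

*(a) W.o.p., every accepted level satisfies*
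$$N(\theta+\eta/3)\le\hat N(\theta)\le N(\theta-\eta/3).$$

*(b) If $t$ is stable, then w.o.p. every grid level within $2\eta$ of $t$ is accepted and has $\hat N(\theta)=N(t)$.*

Part (a) assumes nothing about gaps or variation. It allows the data to choose the level.

**Theorem 2.** *Under the three assumptions, the following hold w.o.p., where the largest element of an empty set is taken to be zero.*

*(a) Every declared order $k$ with $0<k<p$ satisfies $\lambda_k-\lambda_{k+1}>\eta/3$.*

*(b) Let $d=N(0)$, and let $\hat d$ be the largest order declared at a nonnegative level. Then $\hat d\le d$. If some stable $t\ge0$ has $N(t)=d$, then $\hat d=d$.*

*(c) Suppose instead that $d<p$ and $\lambda_j-\lambda_{j+1}\le\eta/3$ for $d<j<p$. Let $\hat d$ be the largest declared order below $p$. Then $\hat d\le d$. If some stable $t$ has $N(t)=d$, then $\hat d=d$.*

Applying (b) to $Z$ and $-Z$ estimates the rank. Part (c) covers PCA with an unknown noise spectrum. In both parts $d$ may be proportional to $p$.

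The condition simplifies when $M$ has bounded rank. The second assumption gives

$$\|S(B)\|\le K\delta^2\|B\|_1,\tag{5}$$

where $\|\cdot\|_1$ is the trace norm. Hence changing $g_t$ by a matrix of bounded rank and norm does not change (2). For $M$ of bounded rank and fixed $t\ne0$ separated from its spectrum, it follows that

$$\rho(t)=\sigma^2/t^2,\qquad \sigma^2=\inf_j\limsup_n\|S^j(I)\|^{1/j}.\tag{6}$$

The rank is then estimated consistently as soon as the smallest nonzero $|\lambda_j|$ has lower limit above $\sigma$. For fixed $p$ we have $\sigma=0$. In the example of Section 2, $\|S^2(I)\|=O(1/n)$, so again $\sigma=0$. Our estimator therefore separates two cases that no function of $\hat M$ can separate.

The variation also measures the error of an eigenvector. In (3) we have $\sum_i|u-u_i|^2=\sum_iy_i^\top g_\theta^2y_i$, and $g_\theta^2=-\partial_\theta g_\theta$. For a null vector $(u,y_1,\dots,y_n)$ of $\mathcal H(\theta)$, we accordingly define the observable leave-one-out variation

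$$J=-|u|^{-2}\sum_iy_i^\top\{\partial_\theta\hat g_i(\theta)\}y_i .$$

**Theorem 3.** *Under the three assumptions, suppose that a fixed number $r\ge1$ of eigenvalues of $M$ tend to $\lambda$, and the others stay bounded away from $\lambda$. Let $\mathcal V$ be the span of their eigenvectors. Suppose that $\rho(\lambda)<1$, with $g_\lambda$ taken to be zero on $\mathcal V$.*

*Then there is $c>0$ such that, w.o.p., $\mathcal H(\theta)$ is singular for some $\theta\in[\lambda-c,\lambda+c]$. Uniformly over such $\theta$ and their nonzero null vectors, $u\ne0$ and*
$$\theta=\lambda+o(1),\qquad J=\sin^2\angle(u,\mathcal V)+o(1),\qquad \sin^2\angle(u,\mathcal V)\le1-c .$$

These results are asymptotic, and $\eta,m,\ell$ are chosen for the proofs rather than for finite samples. Unknown means can be removed by differencing pairs of observations. This preserves the assumptions in our examples, but changes $\rho$.

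## 6 Sharpness in three models

Fix $t>0$. In each model below, the covariance matrices are positive definite with bounded norms, and $B$ is an unknown matrix of rank at most one. We assume that the limit $\rho_0$ exists.

- **PCA.** Let $X\sim N(0,\Sigma_0+B)$, with $B\succeq0$, $p\le n$ and $t>\limsup\|\Sigma_0\|$. Put
$$\rho_0=\lim n^{-1}\mathrm{tr}\{\Sigma_0^2(tI-\Sigma_0)^{-2}\}.$$

- **CCA.** Let $(X,W)$ be centered Gaussian, with marginal covariances $\Sigma_1,\Sigma_2$ and cross-covariance $B$. The dimensions satisfy $p_1,p_2=O(n)$ and $p_1p_2\le n^2$. Put
$$\rho_0=\lim(\mathrm{tr}\,\Sigma_1^2\ \mathrm{tr}\,\Sigma_2^2)^{1/2}/(nt^2).$$

- **SDR.** Let $Y=\pm1$ with equal probabilities, $X\mid Y\sim N(0,\Sigma_0+YB)$, $Z=YXX^\top/n$ and $p\le n$. Put
$$\rho_0=\lim\mathrm{tr}\,\Sigma_0^2/(nt^2).$$

Let $\mathcal P_c$ consist of the members of the model for which $M$ has no eigenvalue within $c$ of $t$.

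**Theorem 4.** *In each of these models:*

*(a) If $\rho_0<1$, the count at the grid level nearest $t$ is uniformly consistent for $N(t)$ on $\mathcal P_c$, for every $c>0$.*

*(b) If $\rho_0>1$, then for some $c>0$ no estimator is uniformly consistent for $N(t)$ on $\mathcal P_c$, even if $\Sigma_0,\Sigma_1,\Sigma_2$ are known.*

Thus the same procedure attains the exact threshold in all three problems, without knowing the covariances or that the data are Gaussian. We do not claim that $\rho(t)<1$ is necessary for every non-Gaussian distribution.

## 7 Proofs

Throughout, $n$ is large, and

$$L=e^{(\log n)^{0.1}},\qquad \Lambda=e^{(\log n)^{0.7}},\qquad \zeta=e^{-(\log n)^{0.8}}.$$

Write $a\lesssim b$ if $a\le L^Cb$ for a constant $C$. Every fixed power of $L$ is $o(\Lambda)$, every fixed power of $\Lambda$ is $o(1/\zeta)$, and $1/\zeta=n^{o(1)}$. Probability bounds are uniform over deterministic vectors and levels.

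We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $p\times p$ matrices with $\|X_i\|\le b$ and $\|\sum EX_i^2\|\le v$,

$$\mathrm{pr}\Big(\Big\|\sum X_i\Big\|\ge s\Big)\le2p\exp\{-s^2/(2v+2bs/3)\}.$$

The same bound with $p=1$ holds for the maximum modulus of a scalar martingale that starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$ (Freedman, 1975).

We also use an elementary fact. The *leading block* of an operator is its block on $\mathbb R^p$.

**(F)** Suppose that $\mathcal L$ is symmetric and invertible, its inverse has leading block $G$, and $C$ is symmetric with $\|C\|\|G\|<1$. Then $\mathcal L+(C\oplus0)$ is invertible, has the same inertia as $\mathcal L$, and its inverse has leading block $G(I+CG)^{-1}$.

This follows from the resolvent identity and from $\det\{\mathcal L+s(C\oplus0)\}=\det\mathcal L\,\det(I+sCG)\ne0$ for $0\le s\le1$.

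### 7.1 The main lemma

We add observations one at a time, as do Srivastava & Vershynin (2013). We also compensate so that the inverse is nearly a martingale, in the spirit of von Soosten & Warzel (2019). Its variation then obeys a Riccati inequality, which does not blow up before the sample is exhausted.

**Lemma 1.** *Let $T_1,\dots,T_n$ be independent copies of a symmetric matrix $T$ of rank at most $K$ and dimension $p\le n^K$. For deterministic unit $x,y$, suppose that*
$$\|nET\|\lesssim1,\qquad\|nET^2\|\lesssim1,\qquad nE(x^\top Ty)^2\lesssim\delta^2,$$
*and that $\|T\|\lesssim1$ and $|Tx|\lesssim\delta$ w.o.p. Let $g$ be deterministic, symmetric and invertible, with $\|g\|\lesssim1$. Suppose that a deterministic $A$ satisfies*
$$I\preceq A\preceq LI,\qquad nE(TgAgT)\preceq A-I/2.\tag{7}$$
*Then, w.o.p., $\mathcal L_T(g^{-1}+nET,g)$ is invertible and has $\nu(g)+\sum_i\nu(T_i)$ negative eigenvalues. For deterministic unit $x,y$, the leading block $G$ of its inverse satisfies, w.o.p.,*
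$$\|G\|\le\Lambda,\qquad|x^\top(G-g)y|\le\Lambda^5\delta,\qquad|Gx|^2\le8\|A\|^3(1+\|g\|^2).$$

No bound on $g^{-1}$ is required.

*Proof.* **Step 1: normalization.** Put $\kappa=1/(4\|A\|)$. Replace $T$ by $A^{-1/2}TA^{-1/2}$ and $g$ by $A^{1/2}gA^{1/2}$. This changes (4) by a congruence and replaces $G$ by $A^{1/2}GA^{1/2}$. The size conditions persist, and now $nE(Tg^2T)\preceq(1-2\kappa)I$. Define $\Gamma\succ0$ by

$$\Gamma^2=g^2+\kappa(1+\|nET^2\|)^{-1}I.$$

Then $\|\Gamma^{\pm1}\|\lesssim1$ and

$$nE|\Gamma Tx|^2\le(1-\kappa)|x|^2.\tag{8}$$

For $0\le s\le1$, set

$$\phi(s)=\{1-\kappa/2-(1-\kappa)s\}^{-1},\qquad\xi(s)=\Lambda^4\delta\exp\Big(2\int_0^s\phi\Big).$$

These functions are increasing, with $\phi'=(1-\kappa)\phi^2$ and $\xi'=2\phi\xi$. Moreover $1+\kappa/2\le\phi\le2/\kappa$, $\int_0^1\phi\le2\log(8L)$ and $\xi\lesssim\Lambda^4\delta$. Write $\phi_k=\phi(k/n)$ and $\xi_k=\xi(k/n)$.

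**Step 2: the recursion.** We construct symmetric matrices $G_k$, starting from $G_0=g$. Call a subspace *$k$-good* if all $x,y$ in it satisfy

$$|x^\top(G_k-g)y|\le\xi_k|\Gamma x||\Gamma y|,\qquad|G_kx|^2\le\phi_k|\Gamma x|^2.$$

Step $k$ is *performed* if the following three conditions hold:

1. $\|G_{k-1}\|\le\Lambda$;
2. $T_k$ obeys its assumed norm bound, and $\mathrm{ran}(T_k)$ is $(k-1)$-good;
3. given $T_1,\dots,T_{k-1}$, condition 2 fails with probability at most $n^{-10}$.

If the step is not performed, set $G_k=G_{k-1}$.

For a performed step, abbreviate $G=G_{k-1}$ and $T=T_k$, and let $P$ project onto $\mathrm{ran}(T)$. Put

$$F=G\{I+(ET)G\}^{-1},\qquad D=P(F-g)P.$$

Then $\|F-G\|\lesssim\Lambda^2/n$ and $\|D\|\lesssim\Lambda^4\delta$. On $\mathrm{ran}(T)$, the operator $T^+-D$ therefore has the inertia of $T$. Its inverse there is $T+T\Xi T$, where $\Xi=D+DTD+\cdots$. Goodness gives

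$$|x^\top\Xi y|\le2\xi_{k-1}|\Gamma x||\Gamma y|\qquad(x,y\in\mathrm{ran}\,T).\tag{9}$$

Define $G_k=F+F(T+T\Xi T)F$.

This recursion is block elimination in (4), starting from $g^{-1}$. Adding $ET$ to the leading block changes $G$ to $F$, by (F). Adjoining the variable $y_k$ produces the Schur complement $T^+-D$. That adds $\nu(T)$ negative eigenvalues and changes $F$ to $G_k$. If every step is performed, the assertions on invertibility and inertia follow, and $G_n$ is the required leading block.

**Step 3: one-step estimates.** Let $\Delta=G_k-G_{k-1}$, and let $E_k$ denote expectation given $T_1,\dots,T_{k-1}$. For unit vectors $x,y$ determined by these variables, we claim that

$$|x^\top E_k\Delta\,y|\le\{2\xi_{k-1}|Gx||Gy|+\delta\}/n,\tag{10}$$
$$E_k|\Delta x|^2\le\{(1-\kappa)\phi_{k-1}|Gx|^2+\Lambda^8\delta\}/n,\tag{11}$$
$$E_k(x^\top\Delta y)^2\lesssim\Lambda^4\delta^2/n,\qquad|\Delta x|\lesssim\Lambda^2\delta\ \text{ conditionally w.o.p.},\tag{12}$$
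$$\|\Delta\|_{\rm F}\lesssim1.\tag{13}$$

These are trivial if condition 1 or 3 fails. Otherwise, let $\chi$ be the indicator of condition 2. Since $G-F=F(ET)G$,

$$\Delta=\chi\{F(T-ET+T\Xi T)F+R\},\qquad\|R\|\lesssim\Lambda^3/n^2 .$$

For (10), condition 3 and the Cauchy–Schwarz inequality give $\|E_k\chi(T-ET)\|\le n^{-5}$. By (8) and (9), the term containing $\Xi$ contributes at most $2\xi_{k-1}|Fx||Fy|/n$. The other terms, and the replacement of $F$ by $G$, cost less than $\delta/n$.

For (11), the conditional $L^2$ norm of $\Delta x-\chi GTGx$ is $\lesssim\Lambda^6\delta/\sqrt n$. Since $TGx\in\mathrm{ran}(T)$, goodness and (8) give

$$E_k\chi|GTGx|^2\le\phi_{k-1}E_k|\Gamma TGx|^2\le(1-\kappa)\phi_{k-1}|Gx|^2/n.$$

Expanding the square proves (11).

For (12), use the bound on bilinear forms, together with $E_k|TFx|^2\lesssim\Lambda^2/n$ and the fact that $|TFy|\lesssim\Lambda\delta$ conditionally w.o.p.

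For (13), goodness gives $\|FP\|\lesssim1$. Thus $F(T+T\Xi T)F$ has bounded rank and norm $\lesssim1$. The remaining part of $\Delta$ is $-F(ET)G$, and

$$\|ET\|_{\rm F}^2\le K\|ET\|\,E\|T\|\lesssim1/n.$$

Here $E\|T\|\lesssim1$, because $\|T\|\lesssim1$ w.o.p. and $E\|T\|^2\lesssim p$.

**Step 4: fixed subspaces remain good.** Fix a subspace of dimension at most $K$, and let $x,y$ range over an orthonormal basis of it.

By (12), the increments of $x^\top G_ky$ are $\lesssim\Lambda^2\delta$ w.o.p., with total conditional variance $\lesssim\Lambda^4\delta^2$. By (11) and (12), the increments of $(G_kx)^\top(G_ky)$ are $\lesssim\Lambda^3\delta$ w.o.p., with total conditional variance $\lesssim\Lambda^6\delta^2$. By (13), truncating the increments at these bounds has a negligible effect on their conditional means.

Freedman's inequality bounds the two martingale parts by $\Lambda^3\delta$ and $\Lambda^4\delta$, for all $k$, w.o.p. Up to a factor $K$, these bounds extend to all unit $x,y$ in the subspace.

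The subspace is $0$-good. On the event just described, if it is good before time $k$, then (10) and (11) give

$$|x^\top(G_k-g)y|\le\frac2n\sum_{j<k}\xi_j\phi_j\,|\Gamma x||\Gamma y|+(K+1)\Lambda^3\delta,$$

$$|G_kx|^2\le\Big\{1+\frac{1-\kappa}n\sum_{j<k}\phi_j^2\Big\}|\Gamma x|^2+\Lambda^9\delta .$$

The two Riemann sums, with their coefficients, are at most $\xi_k-\xi_0$ and $\phi_k-\phi_0$. The margins $\xi_0=\Lambda^4\delta$ and $\phi_0-1\ge\kappa/2$ absorb the last terms. By induction, the subspace is good at all times w.o.p.

Since $T_k$ is independent of $G_{k-1}$, condition 2 holds w.o.p. Markov's inequality then shows that condition 3 holds w.o.p.

**Step 5: the operator norm.** Let $q=\lceil(\log n)^{0.4}\rceil$ and $\Psi_k=p+\mathrm{tr}\,G_k^{2q}$. Diagonalizing $G+s\Delta$ shows that

$$\frac{d^2}{ds^2}\mathrm{tr}(G+s\Delta)^{2q}\le4q^2\|(G+s\Delta)^{q-1}\Delta\|_{\rm F}^2 .$$

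If $\Delta\ne0$, put $a=\|\Delta\|_{\rm F}$ and define $b\ge0$ by $\|G^{q-1}\Delta\|_{\rm F}=ab^{q-1}$. Jensen's inequality gives $\|G^j\Delta\|_{\rm F}\le ab^j$ for $j<q$. Expanding into products of factors $G^j\Delta$, we obtain for $0\le s\le1$

$$\|(G+s\Delta)^{q-1}\Delta\|_{\rm F}\le a(a+b)^{q-1}\le\max\{e\|G^{q-1}\Delta\|_{\rm F},\,(2qa)^q\}.$$

The two terms correspond to the cases $b\ge qa$ and $b<qa$.

By (10), $\|E_k\Delta\|\le1/n$. Applying (11) to the eigenvectors of $G$ gives

$$E_k\|G^{q-1}\Delta\|_{\rm F}^2\le2\phi_{k-1}\Psi_{k-1}/n.$$

Taylor's formula and (13) now yield

$$E_k\Psi_k\le(1+Cq^2\phi_{k-1}/n)\Psi_{k-1}+L^{Cq}.$$

Hence $E\Psi_k\le(p+n)L^{C'q^2}\le n^{K+1}$. Since $\Lambda^{2q}\ge\exp\{2(\log n)^{1.1}\}$, Markov's inequality gives $\max_k\|G_k\|\le\Lambda$ w.o.p.

Thus every step is performed w.o.p. To obtain the last two bounds, apply Step 4 to the span of $A^{-1/2}x$ and $A^{-1/2}y$, and undo the congruence. ∎

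### 7.2 The cross-fitted estimates

**Lemma 2.** *Under the three assumptions, for each deterministic $|\theta|\le1/(2\eta)$, w.o.p.,*
$$\max_i\|P_i\{\hat g_i(\theta)-\pi_\theta(M)\}P_i\|+\max_i\|P_i\{\hat Q_i(\theta)-Q(\theta)\}P_i\|\le\delta^{1/2}.$$

*Proof.* The moment assumption, with $q=(\log n)^2$, allows us to truncate $\|Z\|$ and $|Zx|/\delta$ at a power of $\log n$. The effects on probabilities and means are smaller than any power of $1/n$. Bernstein's inequalities then give $b=(\log n)^C$ such that, for each block and for deterministic $A$ and unit $x,y$, w.o.p.,

$$\|\theta I-\hat M_B\|\le b,\qquad\|\hat S_B(I)\|\le b,$$
$$|x^\top(\hat M_B-M)y|\le b\delta,\qquad|x^\top(\hat S_B-S)(A)y|\le b\delta\|A\|.$$

By the Cauchy–Schwarz inequality, $\|\hat S_B(A)\|\le\|\hat S_B(I)\|\|A\|$ for every $A$, and likewise for $S$.

Each monomial in $\pi_\theta(M)$ or $Q(\theta)$ has the form $O_h\cdots O_1(I)$ with $h\le4\ell(m+1)$. Each $O_j$ is either $S$ or a left or right multiplication by $\theta I-M$. The error of its estimate is

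$$\sum_jO_h\cdots O_{j+1}(\hat O_j-O_j)(A_j),\qquad A_j=\hat O_{j-1}\cdots\hat O_1(I).$$

The matrix $A_j$ is independent of the block used by $\hat O_j$, and $\|A_j\|\le b^{j-1}$ w.o.p. The functional $X\mapsto x^\top O_h\cdots O_{j+1}(X)y$ is represented by a deterministic matrix of trace norm at most $b^{h-j}$. Apply the bilinear bounds, conditionally on $A_j$, to its at most $p$ pairs of singular vectors. The bilinear form of the error is then at most $hb^h\delta=n^{o(1)}\delta$ w.o.p.

The number of monomials and the sum of their absolute coefficients are both $n^{o(1)}$. Finally, $P_i$ is independent of the estimates attached to $i$, so we may take $x,y$ from an orthonormal basis of its range. ∎

### 7.3 Proofs of Theorems 1 and 2

For $|x|\le K$ and $|\theta|\le1/(2\eta)$, the definition of $\pi_\theta$ gives

$$|\pi_\theta(x)|\le\min\{|\theta-x|^{-1},\log n\},\qquad|\pi_\theta(x)-(\theta-x)^{-1}|\le\zeta\ \text{ if }|\theta-x|\ge\eta/3.\tag{14}$$

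*Proof of Theorem 1(a).* It suffices to treat one grid level. Write $\mathcal K=\mathcal K_{\pi_\theta(M)}$ and $Q=Q(\theta)$. Then $S(Q)=\mathcal K^{m+1}(I)$, and $\|Q\|\le L$ by (14).

*Case 1: $\|S(Q)\|>1/4$.* Let $w=\mathrm{pr}(\|P_1QP_1\|>2/\log n)$. Splitting the expectation according to this event gives

$$\|S(Q)\|\le2K/\log n+L^C(nw\delta^2+n^{-1}).$$

Hence $nw\ge n^\alpha$, and w.o.p. some $i$ has $\|P_iQP_i\|>2/\log n$. By Lemma 2, the level is rejected w.o.p.

*Case 2: $\|S(Q)\|\le1/4$.* The matrix $A=\sum_{j=0}^m\mathcal K^j(I)$ satisfies $I\preceq A\preceq LI$ and $\mathcal K(A)\preceq A-3I/4$. Choose $z\in[\zeta,2\zeta]$ so that both matrices $g_\pm=\pi_\theta(M)\pm zI$ are invertible. Both satisfy (7) with $T=Z$. By Lemma 2, w.o.p.,

$$\mathcal L_Z(\theta I,g_-)\preceq\mathcal H(\theta)\preceq\mathcal L_Z(\theta I,g_+).$$

It is therefore enough to prove the bounds for each outer operator.

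Let $g$ be either of $g_\pm$, and regard it as a function $g(x)$ of the eigenvalues $x$ of $M$. Write

$$g^{-1}+M=\theta I+h(M),\qquad h(x)=1/g(x)-(\theta-x).$$

Call $|\theta-x|<\eta/3$ the window. Outside it, (14) shows that $g(x)$ has the sign of $\theta-x$ and that $|h(x)|\le\zeta^{1/2}$. Inside it, $|g(x)|\le|\theta-x|^{-1}+2\zeta$, so

$$h(x)\,\mathrm{sign}\,g(x)\ge1/|g(x)|-|\theta-x|\ge-2\zeta .$$

Thus $h=h_0+h_1$, where $|h_0|\le\zeta^{1/2}$, and $h_1$ is supported in the window and satisfies $h_1g\ge0$. Lemma 1 and (F) give, w.o.p.,

$$\nu[\mathcal L_Z\{\theta I+h_1(M),g\}]-\sum_i\nu(Z_i)=\nu(g).$$

Let $k_+$ and $k_-$ be the numbers of eigenvalues in the window at which $g$ is positive and negative. Then $\nu(g)=\#\{j:\lambda_j\ge\theta+\eta/3\}+k_-$. By interlacing, removing $h_1(M)$ raises the count by at most $k_+$ and lowers it by at most $k_-$. The count therefore lies between $N(\theta+\eta/3)$ and $N(\theta-\eta/3)$. ∎

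*Proof of Theorem 1(b).* If $|\theta-t|\le2\eta$, then $\|\pi_\theta(M)-g_t\|\to0$. Stability therefore gives a fixed $j$ and $a<1$ with $\|\mathcal K^j(I)\|\le a^j$ for large $n$. Positivity of $\mathcal K$ makes the norms $\|\mathcal K^j(I)\|$ submultiplicative, so

$$\|Q(\theta)\|\le Ca^m=o(1/\log n).$$

Lemma 2 shows that $\theta$ is accepted w.o.p., and part (a) identifies its count. ∎

*Proof of Theorem 2.* If order $k$ is declared at $\theta$, Theorem 1(a) gives

$$N(\theta+\eta/3)\le k\le N(\theta+2\eta/3).$$

Since $N$ is nonincreasing, both inequalities are equalities. This proves (a) and both upper bounds on $\hat d$. If $t$ is stable, Theorem 1(b) shows that order $N(t)$ is declared at the grid level in $[t,t+\eta)$. This proves both equalities $\hat d=d$. ∎

### 7.4 Proof of Theorem 3

Let the columns of $V$ be orthonormal eigenvectors spanning $\mathcal V$, and put $\Pi=VV^\top$. For $\theta$ in a small fixed interval $\mathcal I$ centered at $\lambda$, define

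$$g=(\theta I-M+\Pi)^{-1},\qquad\Theta=\Pi\{\pi_\theta(M)-g\}\Pi.$$

Both $g$ and $g^{-1}$ are bounded. By (14), $\|\Theta\|\lesssim1$ and $\|\pi_\theta(M)-g-\Theta\|\le\zeta$.

By (5), continuity and $\rho(\lambda)<1$, we can choose $\mathcal I$ and a fixed $j$ so that $\|\mathcal K_g^j(I)\|\le1/4$ on $\mathcal I$. Then $A=\sum_{l<j}\mathcal K_g^l(I)$ is bounded, and $\mathcal K_g(A)\preceq A-3I/4$.

We absorb $\Theta$ into the summands. On the event $\|ZV\|\le L\delta$, which holds w.o.p., let $T=Z(I+\Theta Z)^{-1}$. Otherwise let $T=Z$. On this event, $T$ has the same range as $Z$, and $T^+=Z^++P\Theta P$, where $P$ projects onto that range. Also $T-Z=ZVCV^\top Z$ for a matrix $C$ with $\|C\|\lesssim1$. Consequently, for unit $x$,

$$|(T-Z)x|\lesssim\delta|V^\top Zx|,\qquad nE|(T-Z)x|^2\lesssim\delta^4,\qquad\|nET-M\|\lesssim\delta^2.$$

Thus Lemma 1 applies to $T$ with each of $g$ and $g\pm\Lambda^{-2}I$.

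Put $\mathcal L_0=\mathcal L_T(g^{-1}+nET,g)$. The operators $\mathcal L_0\pm\Lambda^{-2}I$ differ from those of Lemma 1 for $g\pm\Lambda^{-2}I$ only in the leading block, and by $O(\Lambda^{-2})$. By (F), they are w.o.p. invertible with equal inertia. Hence $\|\mathcal L_0^{-1}\|\le\Lambda^2$.

Lemma 2 gives $\|\mathcal H(\theta)+(\Pi\oplus0)-\mathcal L_0\|=O(\zeta)$. Let $\mathcal R(\theta)$ be the inverse of $\mathcal H(\theta)+(\Pi\oplus0)$. Let $R(\theta)$ be its leading block, and put $\mu(\theta)=V^\top R(\theta)V$. By Lemma 1, w.o.p.,

$$\|\mathcal R(\theta)\|=O(\Lambda^2),\qquad\|R(\theta)V\|=O(1),\qquad\mu(\theta)=\{(\theta+1)I-V^\top MV\}^{-1}+O(\Lambda^4\zeta).\tag{15}$$

The bounds on the blocks in Lemma 2 give $\|\partial_\theta\hat g_i\|\le n^{o(1)}$. A union bound over a mesh of width $1/n$ therefore makes (15) uniform on $\mathcal I$.

The same argument bounds $P_i\hat g_i(\theta)P_i$ by $2\log n$ on $\mathcal I$. This is a polynomial of degree below $2\ell$, so Markov's inequality for derivatives of polynomials gives $\|\mathcal H'\|,\|\mathcal H''\|\lesssim1$. Hence $\|\mu''\|\lesssim\Lambda^6$. A difference quotient with step $\zeta^{1/2}$ in (15) now gives, uniformly on $\mathcal I$,

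$$\mu'(\theta)=-(\theta+1-\lambda)^{-2}I+o(1).\tag{16}$$

A vector $w=(u,y_1,\dots,y_n)$ is null for $\mathcal H(\theta)$ exactly when $w=\mathcal R(\theta)(Va,0)$ for some $a$ with $\mu(\theta)a=a$. In that case $a=V^\top u$.

By (15), $\mu\succ I$ at the left endpoint of $\mathcal I$, and $\mu\prec I$ at the right endpoint. So a singular point exists, and (15) forces every such point to be $\lambda+o(1)$. For a nonzero null vector, $a\ne0$ and $|a|\le|u|\le C|a|$, which gives the bound on the angle. Finally, by (16),

$$|u|^2(1-J)=w^\top\mathcal H'(\theta)w=-a^\top\mu'(\theta)a=\{1+o(1)\}|V^\top u|^2 .\qquad∎$$

### 7.5 Proof of Theorem 4

*Part (a).* For a centered Gaussian vector with covariance $\Sigma$, and symmetric $A$,

$$E\{(X^\top AX)XX^\top\}=\mathrm{tr}(A\Sigma)\Sigma+2\Sigma A\Sigma .$$

In PCA, $S(A)$ thus equals $n^{-1}\mathrm{tr}(A\Sigma_0)\Sigma_0$, up to a term of norm $O(\|A\|/n)$ and a rank-one term of norm $O(\|A\|)$. By (5), the latter term becomes negligible at the next iteration, and we may replace $g_t$ by $(tI-\Sigma_0)^{-1}$. Iteration gives $\rho(t)\le\rho_0$.

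In SDR, $S(A)=n^{-1}\mathrm{tr}(A\Sigma_0)\Sigma_0+O(\|A\|/n)$. In CCA, up to an error of the same order,

$$S\{\mathrm{diag}(A_1,A_2)\}=n^{-1}\mathrm{diag}\{\mathrm{tr}(A_2\Sigma_2)\Sigma_1,\ \mathrm{tr}(A_1\Sigma_1)\Sigma_2\}.$$

In both cases (6) gives $\rho(t)\le\rho_0$. Theorem 1(b) applies to every sequence in $\mathcal P_c$, which proves uniform consistency.

*Part (b).* We use the standard second-moment method, with a prior adapted to the covariance.

**Lemma 3.** *Let $R\succeq0$ have bounded norm and dimension $p=O(n)$, with $\liminf\mathrm{tr}R^2/n>0$. Fix $0<\tau<1$. There are $0<r\le p$ and a random unit vector $a$ such that, for large $n$,*
$$a^\top Ra\ge(\tau\,\mathrm{tr}R^2/r)^{1/2},\qquad E(1-\omega^2)^{-\tau r/2}=O(1),$$
*where $\omega$ is the inner product of two independent copies of $a$.*

*Proof.* Round the eigenvalues of $R$ down to multiples of a small constant, and group equal values. Discard the zero group and all groups with fewer than $\sqrt n$ members. A bounded number of groups remain, with sizes $p_j$ and values $s_j$. If the constant is small enough, then $\sum p_js_j^2\ge\tau\,\mathrm{tr}R^2$. Put

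$$w_j=\frac{p_js_j}{\sum_lp_ls_l},\qquad r=\Big(\sum_jw_j^2/p_j\Big)^{-1}\le p.$$

Let the components of $a$ in the corresponding eigenspaces be independent and uniform on spheres of squared radii $w_j$. Then

$$a^\top Ra\ge\sum w_js_j=\Big(\sum p_js_j^2/r\Big)^{1/2}.$$

We have $\omega=\sum w_j\omega_j$, where the $\omega_j$ are independent with densities proportional to $(1-x^2)^{(p_j-3)/2}$. The inequalities of Jensen and Cauchy–Schwarz give, for $k\ge1$,

$$r\omega^{2k}\le r\Big(\sum w_j|\omega_j|^k\Big)^2\le\sum p_j\omega_j^{2k}.$$

Summing the logarithmic series yields $(1-\omega^2)^{-\tau r/2}\le\prod_j(1-\omega_j^2)^{-\tau p_j/2}$. By the beta integral, the expectation of each factor tends to $(1-\tau)^{-1/2}$. ∎

Choose $\tau<1$ with $\tau^2\rho_0>1$. Recall that the likelihood ratios of $N(0,I+C_1)$ and $N(0,I+C_2)$ against $N(0,I)$ have inner product $\det(I-C_1C_2)^{-1/2}$ when $\|C_1\|,\|C_2\|<1$.

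For PCA, apply Lemma 3 to $R=\Sigma_0(tI-\Sigma_0)^{-1}$. For SDR, apply it to $R=\Sigma_0/t$. In both cases take

$$B=b\,\Sigma_0^{1/2}aa^\top\Sigma_0^{1/2},\qquad b=(\tau r/n)^{1/2}<1.$$

Then $b\,a^\top Ra\ge\tau\rho_0^{1/2}-o(1)$, which exceeds one by a fixed margin. Hence $M$ has exactly one eigenvalue above $t$, and the distribution belongs to $\mathcal P_c$ for a fixed $c>0$. For PCA this follows from interlacing and the eigenvalue equation $b\,a^\top\Sigma_0(\lambda I-\Sigma_0)^{-1}a=1$.

The likelihood ratio of the mixture against $B=0$ has second moment

$$E(1-b^2\omega^2)^{-n/2}\le E(1-\omega^2)^{-\tau r/2}=O(1).$$

For CCA, apply Lemma 3 independently to $\Sigma_1$ and $\Sigma_2$, and take

$$B=b\,\Sigma_1^{1/2}a_1a_2^\top\Sigma_2^{1/2},\qquad b^2=\tau(r_1r_2)^{1/2}/n<1.$$

Then $\|B\|^2\ge\tau^2\rho_0t^2-o(1)$, so again $N(t)=1$ with a fixed margin. Let $\omega_1,\omega_2$ now denote the two inner products. The second moment is

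$$E(1-b^2\omega_1\omega_2)^{-n}\le E(1-|\omega_1\omega_2|)^{-\tau\sqrt{r_1r_2}}\le\prod_{j=1}^2E(1-\omega_j^2)^{-\tau r_j/2}=O(1).$$

The second inequality uses $2\sqrt{r_1r_2}\,|\omega_1\omega_2|^k\le r_1\omega_1^{2k}+r_2\omega_2^{2k}$ in the logarithmic series.

In all three models, the Cauchy–Schwarz inequality shows that an event whose probability tends to zero under $B=0$ also has vanishing probability under the mixture. An estimator that is consistent at $B=0$ therefore returns zero under the mixture with probability tending to one, although $N(t)=1$ there. ∎
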